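\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\bi{\leftrightarrow}
\def\up{^{\uparrow}}
\def\dn{^{\downarrow}}
\def\co{^{\bullet}}
\def\pr{^{\circ}}
\newcommand{\mn}[1]{\langle #1 \rangle}

\begin{document}

\title[]{A Complete Calculus for Conditional Path Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Conditional path analysis writes a partial covariance as a covariance times some partial variance ratios. We ask whether a few rules produce all the product formulas that hold in a path diagram. We give five graphical rules and prove that they do: In every acyclic path diagram, every multiplicative identity among partial covariances, partial variances and total effects has a derivation of polynomial length. The rules use a formal instrument for each node. Without these instruments, no rules of bounded size are complete, even if there are no bidirected edges. For partial variances alone, separation suffices. Hence, every linear identity among the entropies of a path diagram is a combination of its conditional independencies.
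\end{abstract}

\maketitle

\section{Introduction}

A path diagram depicts a linear structural equation model, with a directed edge for each path coefficient and a bidirected edge for each error covariance. The method of \citet{Wright1921} turns the diagram into expressions for the covariances. These expressions are sums, but much of what one learns from them takes the form of a product. The back-door, front-door and instrumental variable formulas write a total effect as a product or ratio of partial (co)variances \citep{Pearl2009,Pearl2013}. Tetrad constraints equate two such products, and so does the linear version of the constraint of \citet{VermaandPearl1990}. \citet{Penna2020b} adds a family of formulas in which $\sigma_{XY \cdot Z}$ equals $\sigma_{XY}$ times some partial variance ratios. All the formulas in this family come from three short lemmas, each of which adds one node to the conditioning set.

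In this work, we ask whether lemmas of this kind account for every product formula that holds in a path diagram. The three lemmas do not, and neither does any list of lemmas that each concern a bounded number of the nodes in the diagram. However, the obstacle disappears when every node is given a formal instrument. Five rules, each about at most four variables and a common conditioning set, then derive all the valid product formulas in all acyclic path diagrams. The derivations are short, and they cover formulas that contain total effects.

Some earlier results are close to ours. \citet{Penna2020a,Penna2020b} gives sufficient conditions for particular product formulas, with no claim of completeness. The vanishing of a single tetrad is characterized by \citet{Spirtesetal2000}, and that of a single minor by \citet{Sullivantetal2010}. \citet{Draismaetal2013} expand the non-zero minors without cancellation. The premises of our rules are conditional forms of these criteria. \citet{Drtonetal2020} and \citet{vanOmmenandDrton2022} express further constraints as determinants, and \citet{Drtonetal2024} use the irreducible factors of minors to study when one independence implies another. None of these works gives generators for the multiplicative identities. Our Rules 1 and 2 are degenerate cases of the three-term relations studied by \citet{Boegeetal2019}, and the idea of reading degenerate three-term relations as the relations of a group is due to \citet{DressandWenzel1989}, for matroids. Finally, our question is modeled on the completeness of do-calculus \citep{HuangandValtorta2006,ShpitserandPearl2006}, and our formal instruments are linear counterparts of intervention nodes \citep{Pearl2009}.

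Section \ref{sec:product} states the rules and the two main theorems, and applies the rules to some diagrams. Section \ref{sec:entropy} deals with partial variances and entropies. Section \ref{sec:discussion} points out what remains open. The appendix contains all the proofs.

\section{Product Formulas}\label{sec:product}

We consider path diagrams with $n$ nodes and no directed cycles. Two nodes may be joined by both a directed and a bidirected edge. The parameters are the coefficients $\lambda_{AB}$ of the edges $A \ra B$, the error covariances $\omega_{AB}$ of the edges $A \bi B$, and the error variances $\omega_{AA}$. The covariance matrix is $\Sigma = (I-\Lambda)^{-\top} \Omega (I-\Lambda)^{-1}$. The total effect $\tau_{AB}$ of $A$ on $B$ is the entry $(A,B)$ of $(I-\Lambda)^{-1}$, so $\tau_{AA}=1$. Juxtaposition denotes union.

Partial variance ratios are not the only corrections that conditioning produces. Take the diagram with edges $X \ra R \ra Y$, $R \ra S$ and $R \bi S$, which \citet[Section 4]{Penna2020b} singles out as being beyond his theorems. Direct calculation gives
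\begin{equation}\label{eq:motivation}
\sigma_{XY \cdot S} = \sigma_{XY} \Big( \tau_{RR} - \frac{\tau_{RS} \sigma_{SR}}{\sigma^2_S} \Big).
\end{equation}
The correction can be negative, so it is not a product of variance ratios. Yet it looks like the partial covariance of $R$ with a variable whose covariances are the total effects of $R$.

We therefore give each node $A$ a formal variable $A\pr$, called its {\em probe}. We define $\sigma_{A\pr B} = \sigma_{B A\pr} = \tau_{AB}$ and $\sigma_{A\pr B\pr} = 0$ for all nodes $A$ and $B$, equal or not. Thus, $A\pr$ covaries with the nodes as an instrument for $A$ would. Conditioning sets consist of nodes only. If each of $X$ and $Y$ is a probe or a node outside $Z$, then we set as usual
\[
\sigma_{XY \cdot Z} = \sigma_{XY} - \Sigma_{XZ} \Sigma_{ZZ}^{-1} \Sigma_{ZY}.
\]

A {\em term} is a symbol $\sigma_{XY \cdot Z}$ whose value is not identically zero. We allow $X=Y$, and we identify $\sigma_{XY \cdot Z}$ with $\sigma_{YX \cdot Z}$. A {\em product formula} equates two products of integer powers of terms, possibly with a minus sign. It is {\em valid} if it is an identity of rational functions of the parameters. It {\em follows} from some other formulas if it results from multiplying integer powers of them and cancelling terms.

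To read independencies off the diagram, we use the following form of the Bayes ball \citep{Shachter1998}. Given $Z$, every node $A \notin Z$ has an {\em up state} $A\up$ and a {\em down state} $A\dn$. Every node $A \in Z$ has a single state $A\co$, called a {\em collider}, and both $A\up$ and $A\dn$ then stand for $A\co$. The directed graph $D_Z$ on the states has the arcs
\begin{itemize}
\item $B\up \ra A\up$ and $A\dn \ra B\dn$ for every edge $A \ra B$ with $A \notin Z$,
\item $A\up \ra B\dn$ and $B\up \ra A\dn$ for every edge $A \bi B$, and
\item $A\up \ra A\dn$ for every node $A \notin Z$.
\end{itemize}
A node $A \notin Z$ has {\em start} $A\up$ and {\em end} $A\dn$. A probe $A\pr$ has start $A\dn$ and end $A\up$. A {\em $Z$-route} from $X$ to $Y$ is a walk in $D_Z$, possibly of length zero, from the start of $X$ to the end of $Y$. We write $X \ci Y | Z$ if there is none. For two nodes, this is the usual separation criterion. We write $XU \bowtie YW | Z$ if some single state lies on every $Z$-route from $X$ or $U$ to $Y$ or $W$. Such a state is a conditional choke point.

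\subsection{Main Contribution}

In the rules below, $X$, $Y$, $U$ and $W$ are nodes or probes. They need not be different, as long as every symbol in the conclusion is a term. Rule 0 is only bookkeeping.

\medskip

\noindent {\bf Rule 0.} For nodes $A$ and $B$, $\sigma_{A\pr A} = 1$ and $\sigma^2_{A \cdot Z} \, \sigma^2_{B \cdot ZA} = \sigma^2_{B \cdot Z} \, \sigma^2_{A \cdot ZB}$.

\medskip

\noindent {\bf Rule 1.} If $X \ci W | Z$, then $\sigma_{XY \cdot ZW} = \sigma_{XY \cdot Z}$.

\medskip

\noindent {\bf Rule 2.} If $X \ci Y | Z$, then $\displaystyle \sigma_{XY \cdot ZW} = - \frac{\sigma_{XW \cdot Z} \, \sigma_{WY \cdot Z}}{\sigma^2_{W \cdot Z}}$.

\medskip

\noindent {\bf Rule 3.} If $XU \bowtie YW | Z$, then $\sigma_{XY \cdot Z} \, \sigma_{UW \cdot Z} = \sigma_{XW \cdot Z} \, \sigma_{UY \cdot Z}$.

\medskip

\noindent {\bf Rule 4.} If $XU \bowtie YW | Z$, then $\displaystyle \frac{\sigma_{XY \cdot ZW}}{\sigma_{XY \cdot Z}} = \frac{\sigma_{UY \cdot ZW}}{\sigma_{UY \cdot Z}}$.

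\medskip

\noindent {\bf Rule 5.} If $XU \bowtie YW | Z$, then $\displaystyle \frac{\sigma_{XY \cdot ZUW}}{\sigma_{XY \cdot ZU}} = \frac{\sigma_{XY \cdot ZW}}{\sigma_{XY \cdot Z}} \, \frac{\sigma^2_{U \cdot Z}}{\sigma^2_{U \cdot ZW}}$.

\medskip

\begin{theorem}\label{the:complete}
A product formula is valid in a path diagram if and only if it follows from Rules 0--5. Moreover, a valid formula with $k$ terms follows from Rule 0 and $O(kn^3)$ instances of Rules 1--5.
\end{theorem}

A derivation may pass through probes although the formula derived contains none. The next theorem shows that choosing other rules cannot avoid this. Call a formula without probes {\em $k$-local} if there are a set $K$ of at most $k$ nodes and a set $Z$ such that all its terms are of the form $\sigma_{XY \cdot ZS}$ with $X, Y \in K$ and $S \subseteq K$. The instances of our rules without probes are 4-local, and so are Lemmas 5--7 of \citet{Penna2020b}.

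\begin{theorem}\label{the:local}
For every $k \geq 3$, there is a path diagram with $k+4$ nodes and no bidirected edges in which some valid product formula with six terms and no probes does not follow from the valid $k$-local formulas.
\end{theorem}

The proof of Theorem \ref{the:complete} removes one childless node at a time. A valid formula must cancel every irreducible polynomial that involves the parameters of this node. The main step, Lemma \ref{lem:connected}, shows that any two occurrences of such a polynomial can be transformed into each other by small changes of the variables and the conditioning set, without ever losing the polynomial. The rules justify each change.

\subsection{Examples}

The three lemmas of \citet{Penna2020b} use only two of the rules. His Lemma 7 is Rule 1. His Lemma 6 states that $\sigma_{XY \cdot ZW} / \sigma_{XY \cdot Z} = \sigma^2_{X \cdot ZW} / \sigma^2_{X \cdot Z}$ if $Y \ci W | ZX$, which is Rule 4 for $YX \bowtie XW | Z$. His Lemma 5 is Rule 4 for $XR \bowtie YW | Z$ followed by his Lemma 6. Two uses of Rule 4 also give Equation \ref{eq:motivation}. Indeed, $R\dn$ witnesses $XR\pr \bowtie YS | \emptyset$ and $R\up$ witnesses $YR \bowtie R\pr S | \emptyset$, so
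\[
\frac{\sigma_{XY \cdot S}}{\sigma_{XY}} = \frac{\sigma_{R\pr Y \cdot S}}{\sigma_{R\pr Y}} = \frac{\sigma_{R\pr R \cdot S}}{\sigma_{R\pr R}} = \sigma_{R\pr R \cdot S}.
\]

Next, take the Verma diagram, whose edges are $A \ra B \ra C \ra D$, $A \ra C$ and $B \bi D$. The state $C\dn$ witnesses both $AC\pr \bowtie DC | \emptyset$ and $CC\pr \bowtie DC | AB$. Rule 3, two uses of Rule 1, and Rule 3 again give
\[
\frac{\sigma_{AD}}{\sigma_{AC}} = \frac{\sigma_{C\pr D}}{\sigma_{C\pr C}} = \frac{\sigma_{C\pr D \cdot AB}}{\sigma_{C\pr C \cdot AB}} = \frac{\sigma_{CD \cdot AB}}{\sigma^2_{C \cdot AB}}.
\]
The equality of the outer ratios is the Verma constraint. The second ratio shows that both equal $\tau_{CD}$.

Product formulas also identify effects that the classical formulas miss. Take the diagram with edges
\[
X \ra Y \ra D \ra B, \quad X \ra C \ra A, \quad X \bi Y, \quad C \bi Y, \quad A \bi X, \quad B \bi X.
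\]
The edge $X \bi Y$ rules out back-door and front-door adjustment. There is no conditional instrument for $X \ra Y$ in the sense of \citet{BritoandPearl2002} either: $C$ is a spouse of $Y$, the nodes $D$ and $B$ are descendants of $Y$, and no set separates $A$ from $Y$ after deleting $X \ra Y$. However,
\[
\sigma_{BY \cdot D} = \omega_{BX} \tau_{XY} \frac{\sigma^2_{Y \cdot D}}{\sigma^2_Y}, \qquad
\sigma_{AX \cdot C} = \omega_{AX} \frac{\sigma^2_{X \cdot C}}{\sigma^2_X}, \qquad
\frac{\sigma_{AX \cdot CY}}{\sigma_{BX \cdot CY}} = \frac{\omega_{AX}}{\omega_{BX}}
\]
as one sees by replacing $A$ and $B$ with their error terms. Therefore,
\[
\tau_{XY} = \frac{\sigma_{BY \cdot D} \, \sigma_{AX \cdot CY}}{\sigma_{AX \cdot C} \, \sigma_{BX \cdot CY}} \, \frac{\sigma^2_{X \cdot C}}{\sigma^2_X} \, \frac{\sigma^2_Y}{\sigma^2_{Y \cdot D}}.
\]
Since $\tau_{XY} = \sigma_{X\pr Y}$ is a term, Theorem \ref{the:complete} guarantees that the rules derive this and every other identification formula of product form.

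\section{Partial Variances and Entropies}\label{sec:entropy}

The corrections in conditional path analysis are products of partial variance ratios, and one may ask when two such products are equal. Here, neither probes nor choke points are needed.

\begin{theorem}\label{the:variances}
A product formula whose terms are all partial variances of nodes is valid if and only if it follows from the second part of Rule 0 and the equations $\sigma^2_{X \cdot ZW} = \sigma^2_{X \cdot Z}$ for nodes with $X \ci W | Z$.
\end{theorem}

Logarithms of partial variances are Gaussian conditional entropies, up to constants. Let $h(S)$ denote the joint entropy of a set of nodes $S$, with $h(\emptyset)=0$.

\begin{corollary}\label{cor:entropy}
A linear form $\sum_S c_S h(S)$ with real coefficients vanishes for all the Gaussian distributions of a path diagram if and only if it is a linear combination of the forms
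\[
h(ZX) + h(ZW) - h(ZXW) - h(Z) \quad \text{with } X \ci W | Z.
\]
\end{corollary}

These forms are conditional mutual informations. So a linear entropy identity of the Gaussian model holds for every distribution with finite entropies that satisfies the separations in the diagram. It also follows that no model of the diagram that contains the Gaussian one has further linear entropy identities. In particular, Verma constraints give rise to none, although they are related to entropy inequalities \citep{Finkelsteinetal2021}. See \citet{Yeungetal2002} for the entropy identities of undirected graphs.

\section{Discussion}\label{sec:discussion}

We have shown that the product formulas of a path diagram have only two sources, separations and choke points, provided that every node is given a probe. The identities of conditional path analysis, the tetrad constraints, the constraint of the Verma diagram and the classical identification formulas are thus parts of one calculus.

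Two questions remain open. First, Theorem \ref{the:complete} gives a short derivation of a formula once the formula is known. We do not know whether one can decide in polynomial time if a given total effect equals some product of terms without probes. Second, our proof uses acyclicity throughout, and we do not know which rules are complete for diagrams with feedback.

\section*{Appendix: Proofs}

We treat the parameters as indeterminates, and we fix a topological order of the nodes. A {\em prime} is an irreducible real polynomial in the parameters, up to a constant factor. A path in $D_Z$ is a walk without repeated states. The {\em mirror} $a^*$ of a state $a$ is obtained by exchanging $\uparrow$ and $\downarrow$. If $a \ra b$ is an arc then so is $b^* \ra a^*$, so every walk has a mirror. A walk without colliders consists of up states followed by down states, and every cycle contains a collider.

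The {\em minors} are the polynomials
\[
[Z] = \det \Sigma_{ZZ} \quad \text{and} \quad [XY|Z] = \sigma_{XY \cdot Z} [Z].
\]
We call $[Z]$ principal. By Rule 0, $[Z]$ is a product of partial variances that does not depend on the order of $Z$, and $[AA|Z] = [ZA]$ for every node $A$. So we may write product formulas with minors instead of terms. Every state is the start of some node or probe, and the end of some node or probe. This is the role of the probes. We write $\mn{s,t|Z}$ for the minor $[XY|Z]$ such that $X$ has start $s$ and $Y$ has end $t$. Note that $\mn{s,t|Z} = \mn{t^*,s^*|Z}$.

The matrix of all the $\sigma_{XY}$, for nodes and probes, has determinant $\pm 1$. Block multiplication shows that its inverse is the symmetric matrix $M$ with
\[
M_{AB} = 0, \qquad M_{A B\pr} = (I - \Lambda)_{AB}, \qquad M_{A\pr B\pr} = -\omega_{AB}.
\]
Hence, deleting the rows and columns $Z$ from $M$ leaves a matrix with determinant $\pm [Z]$ whose inverse has the entries $\sigma_{XY \cdot Z}$. We index this matrix by states as follows. An up state $A\up$ gets row $A\pr$ and column $A$, a down state $A\dn$ gets row $A$ and column $A\pr$, and a collider $A\co$ gets row and column $A\pr$. The resulting matrix $N$ has a non-zero diagonal, and its other non-zero entries are exactly the arcs of $D_Z$. By Cramer's rule, $\mn{s,t|Z}$ is, up to sign, the determinant of $N$ without row $t$ and column $s$.

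A {\em matching} of a square matrix is a choice of non-zero entries, one in each row and column. To {\em homogenize} is to replace the entries $M_{AA\pr} = M_{A\pr A} = 1$ with a new indeterminate $d_A$, for every node $A$. Give the indeterminate in position $(i,j)$ of $M$ degree one at $i$ and at $j$, or degree two at $i$ if $i=j$. The homogenized determinant of a submatrix is then homogeneous at every index $i$. Its degree $e_i \in \{0,1,2\}$ counts the occurrences of $i$ as a row or a column.

The first lemma is a version of the results of \citet{Sullivantetal2010} and \citet{Draismaetal2013} that allows probes. Let
\[
\Delta(XU,YW|Z) = \sigma_{XY \cdot Z} \sigma_{UW \cdot Z} - \sigma_{XW \cdot Z} \sigma_{UY \cdot Z}.
\]

\begin{lemma}\label{lem:vanish}
No two matchings cancel in the determinant of a submatrix of $M$, homogenized or not. Moreover, $\sigma_{XY \cdot Z} = 0$ if and only if $X \ci Y | Z$, and $\Delta(XU,YW|Z) = 0$ if and only if $XU \bowtie YW | Z$.
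\end{lemma}

\begin{proof}
Draw each entry $(i,j)$ of a matching as an arrow from $i$ to $j$. This gives disjoint cycles and paths, and each path leads from an index that is only a row to one that is only a column. The homogenized monomial determines this drawing up to the directions of the cycles, and reversing a cycle preserves the sign. Setting $d_A=1$ merges no monomials, because the exponent of $d_A$ is determined by $e_A$ and the other exponents. This proves the first claim.

By Jacobi's identity, a minor of $N^{-1}$ with rows $S_1$ and columns $S_2$ is thus non-zero if and only if $N$ without rows $S_2$ and columns $S_1$ has a matching. Since the diagonal of $N$ is non-zero, this means that $D_Z$ has $|S_1|$ disjoint paths from $S_1$ to $S_2$. Menger's theorem now gives the two equivalences. If $X=U$ or $Y=W$, then both sides of the second one hold trivially.
\end{proof}

\begin{lemma}\label{lem:sound}
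Rules 0--5 are valid. Conversely, a valid formula that has the form of the conclusion of Rule 1, 3, 4 or 5 follows from Rule 0 and at most two instances of Rules 1--5.
\end{lemma}

\begin{proof}
Rule 0 is clear. The recursion for partial covariances gives the first two identities below, and Sylvester's determinant identity gives the third:
\begin{align}
[XY|ZW][Z] - [XY|Z][ZW] &= - [XW|Z][WY|Z],\label{eq:id1}\\
\sigma_{XY \cdot ZW} \sigma_{UY \cdot Z} - \sigma_{UY \cdot ZW} \sigma_{XY \cdot Z} &= \frac{\sigma_{WY \cdot Z}}{\sigma^2_{W \cdot Z}} \Delta(XU,YW|Z),\label{eq:id2}
\end{align}
\begin{multline}\label{eq:id3}
[XY|ZUW][XY|Z] - [XY|ZU][XY|ZW]\\ = -[Z]^2 \Delta(XU,YW|Z) \Delta(XW,YU|Z).
\end{multline}
Rule 2 is valid by Equation \ref{eq:id1} and Lemma \ref{lem:vanish}. Both claims about Rule 3 are contained in that lemma. The conclusions of Rules 1, 4 and 5 say that the left-hand sides of Equations \ref{eq:id1}, \ref{eq:id2} and \ref{eq:id3} vanish, respectively. This happens if and only if a factor on the right vanishes. By Lemma \ref{lem:vanish}, that is the premise of the rule, possibly after exchanging $X$ and $Y$ in Rule 1, or $U$ and $W$ in Rule 5. The only exception is $\sigma_{WY \cdot Z} = 0$ in Equation \ref{eq:id2}, and then two instances of Rule 1 give the formula.
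\end{proof}

The next three lemmas describe the prime factors of a minor. They adapt to the symmetric matrix $M$ the decomposition of \citet{DulmageandMendelsohn1958} and Frobenius' theorem that a generic fully indecomposable matrix has an irreducible determinant \citep[see][]{BrualdiandRyser1991}.

Suppose that $\mn{s,t|Z} \neq 0$. The {\em gates} $s = c_0, c_1, \ldots, c_r = t$ are the states that lie on every walk from $s$ to $t$, listed in their order along some path. If $s=t$, then $r=0$. The minor has two kinds of {\em blocks}.
\begin{itemize}
\item The {\em link} from $c_{i-1}$ to $c_i$. Consider the walks from $c_{i-1}$ to $c_i$ whose interior avoids these two gates, and let $L_i$ be the set of their interior states. The matrix of the link is the submatrix of $N$ with rows $\{c_{i-1}\} \cup L_i$ and columns $L_i \cup \{c_i\}$.
\item The {\em components}. These are the strong components that contain a collider in the graph left after deleting all the gates and all the sets $L_i$. Their matrices are principal submatrices of $N$.
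\end{itemize}
The blocks of a principal minor $[Z]$ are all components, namely the strong components of $D_Z$ that contain a collider.

\begin{lemma}\label{lem:blocks}
Up to sign, a non-zero minor is the product of the determinants of its blocks. A link of $\mn{s,t|Z}$ from $c$ to $c'$ is also a block of $\mn{c,t|Z}$ and $\mn{c,c'|Z}$. A component of $\mn{s,t|Z}$ is a strong component of $D_Z - c$ for some gate $c$, called its cut, and it is also a block of $\mn{c,t|Z}$ and $\mn{c,c|Z}$.
\end{lemma}

\begin{proof}
If $i<j<l$, then every walk from $c_i$ to $c_l$ contains $c_j$. Consequently, the sets $L_i$ contain no gates and are disjoint, and the gates from $c_i$ to $c_l$ are $c_i, \ldots, c_l$. A matching of $N$ without row $t$ and column $s$ consists of a path from $s$ to $t$, some cycles disjoint from it, and diagonal entries. The path runs through the links in order. Each cycle avoids the gates, so it lies inside some $L_i$ or inside a component. Every remaining state contributes the diagonal entry 1. Hence, the determinant factorizes as claimed. The same argument, without the path, applies to $[Z]$. The claim about links is now clear.

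Let $C$ be a component, and call a walk direct if it has no gate in its interior. Suppose that there are direct walks from $c_i$ to $C$ and from $C$ to $c_l$. Then $l \leq i$, because $l>i+1$ would bypass a gate and $l=i+1$ would put $C$ inside $L_l$. So we can choose $j$ such that $j \leq i$ whenever $c_i$ reaches $C$ directly, and $l \leq j$ whenever $C$ reaches $c_l$ directly. A closed walk from $C$ that avoids $c_j$ meets no gate. Otherwise, its first gate would precede $c_j$ and its last gate would follow $c_j$, and it would bypass $c_j$. Nor does it meet any $L_i$, since it would then lie inside $L_i$. So it stays in $C$, and $C$ is a strong component of $D_Z - c_j$. Since $C$ is disjoint from the gates and links of $\mn{c_j,t|Z}$ and $\mn{c_j,c_j|Z}$, it is a block of both.
\end{proof}

\begin{lemma}\label{lem:prime}
The determinant of a block is irreducible, homogenized or not.
\end{lemma}

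\begin{proof}
We first show that every non-empty proper set $S$ of rows of the block has non-zero entries in more than $|S|$ columns. For a component, this follows from the non-zero diagonal and strong connectivity. Take a link from $c$ to $c'$ with interior $L$. If $c \notin S$, then the columns include $S$ and at least one more state, because $S$ reaches $c'$. If $c \in S$, then they include $S \setminus \{c\}$ and some state in $L \setminus S$. They include a further state outside $S$, as otherwise that state in $L \setminus S$ would be a gate. So the matrix is fully indecomposable. Hence, its non-zero entries connect all its rows and columns, and each of these entries is in some matching \citep[Section 4.2]{BrualdiandRyser1991}.

A factorization of the determinant yields one of the homogenized determinant. So assume to the contrary that the latter equals $g_1 g_2$ with non-constant factors. Both factors are homogeneous at every index. By Lemma \ref{lem:vanish}, every indeterminate in the block occurs in some factor. Only one factor has positive degree at a given probe $A\pr$, because $\omega_{AA}$ is in the block if $e_{A\pr}=2$. Every indeterminate has positive degree at some probe, and so it occurs in exactly one factor. We call this factor its color.

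By connectivity, some row or column contains both colors. Its index must be a node $A$ at which both factors have degree one. We call such a node {\em mixed}. Every matching uses different colors in row $A$ and column $A$ and, thus, both the row and the column contain both colors. Recall that row $A$ belongs to $A\dn$ and column $A$ to $A\up$. In a component, the diagonal matching uses $d_A$ in both, which is a contradiction.

So the block is a link. Every path from $c$ to $c'$, completed with diagonal entries, is a matching. Suppose that $A\up$ and $A\dn$ are both in $L$. No path avoids both, since its matching would use $d_A$ twice. Neither state is a gate, so some path visits $A\up$ but not $A\dn$, and some path visits $A\dn$ but not $A\up$. The arc into $A\up$ in the first path and the arc out of $A\dn$ in the second have the color opposite to that of $d_A$. The first path up to $A\up$ is disjoint from the second path from $A\dn$ on, as otherwise some path would avoid both states. Joining these two parts by $A\up \ra A\dn$ gives a matching with the same color in row $A$ and column $A$, which is a contradiction. Therefore, every mixed node $A$ has $A\dn = c$ or $A\up = c'$.

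A matching uses each color in as many rows as columns. If only one node $A$ were mixed, then this count would determine the color used in row $A$, which is impossible. So there are two mixed nodes $A \neq B$, with $c = A\dn$, $c' = B\up$ and $A\up \in L$. Mirroring the link transposes its matrix and exchanges $A$ and $B$, so we may assume that $B$ is not a descendant of $A$. Every non-zero entry in row $A$ is an arc $A\dn \ra U\dn$. From $U\dn$, the link continues through down states to a first collider. The mirror of this walk returns to $U\up$ through descendants of $A$ and then enters $A\up$. So $U\up \in L$, and $U\pr$ is both a row and a column of the block.

Give weight one to the entries of color $g_1$ in row $A$ and column $A$, and weight zero to all the others. Every matching has weight one. By duality for the assignment problem, there are numbers $x_i$ and $y_j$ such that every non-zero entry $(i,j)$ has weight $x_i + y_j$. The entries $(A,U\pr)$ and $(U\pr,A)$ have the same weight $w$, and $(U\pr,U\pr)$ has weight zero. Hence, $2w = x_A + y_A$, which does not depend on $U$. So row $A$ has only one color, which is a contradiction.
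\end{proof}

Call a link {\em principal} if it leads from $A\up$ to $A\dn$ for some node $A$. By Lemma \ref{lem:blocks}, its determinant divides $[AA|Z]=[ZA]$ and, thus, it is also the determinant of a component of $[ZA]$. Call a component {\em symmetric} if it equals its mirror.

\begin{lemma}\label{lem:same}
Suppose that a block in $D_Z$ and a block in $D_{Z'}$ give the same prime, and that neither is a principal link. Then, their states belong to the same set of nodes $K$. Moreover, one of the following holds, after mirroring either block if necessary.
\begin{enumerate}
\item Both are links. Their first gates are both $A\up$ or both $A\dn$ for some node $A$, and likewise for their last gates. The sets $Z$ and $Z'$ agree on $K$, except possibly at the node $A$ of a first gate $A\up$ or a last gate $A\dn$ when neither link contains another state of $A$.
\item Both are components that contain $A\up$ and have cut $A\dn$, for the same node $A$. Moreover, $Z \cap K = Z' \cap K$.
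\item Both are symmetric components, and $Z \cap K = Z' \cap K$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:prime}, no $d_A$ divides the homogenized determinant. So the prime determines the homogenized determinant and, thus, all the degrees $e_i$. These determine $K$. Consider now the difference $e_{A\pr} - e_A$. A state of $A$ that is not a gate contributes $2$ if it is a collider, and $0$ otherwise. A first gate contributes $-1$ if it is a down state, and $1$ otherwise. A last gate contributes $-1$ if it is an up state, and $1$ otherwise. So a component has all its differences in $\{0,2\}$, a link from $A\dn$ to $A\up$ has difference $-2$ at $A$, and any other non-principal link has odd differences exactly at the nodes of its two gates. This gives case 1 for links, and $Z \cap K = Z' \cap K$ for components.

A component $C$ is symmetric if and only if no node $B$ has $e_B=1$. Suppose that $C$ is not symmetric. Then it has a cut, and the cut is not a collider. Otherwise, $C$ and its mirror would be strong components of the same graph with a collider in common. After mirroring, the cut is a down state $A\dn$. Take any $b \in C$ with $b^* \notin C$. It lies on a walk in $C$ from a collider to a collider with no collider in between. If $b = B\dn$, then the mirror of the part after $b$, followed by $B\up \ra B\dn$, avoids $A\dn$ and shows that $B\up \in C$. So $b = B\up$. The arc $B\up \ra B\dn$ followed by the mirror of the part before $b$ must meet $A\dn$, because $B\dn \notin C$. Hence, $A\up \in C$, and $B$ is $A$ or an ancestor of $A$. So $A$ is the last node with $e_A = 1$, which the prime determines.
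\end{proof}

Fix now a node $T$ without children. We consider two types of non-zero minors.
\begin{itemize}
\item {\em Type I} consists of the minors $[ZT]$, and the minors $[XY|ZT]$ with $[XY|Z] \neq 0$. The parameter $\omega_{TT}$ occurs only in the covariance $\sigma_{TT}$, with coefficient one. So these minors have degree one in $\omega_{TT}$, with coefficients $[Z]$ and $[XY|Z]$, respectively. The {\em leading prime} is the only prime factor that involves $\omega_{TT}$.
\item {\em Type II} consists of the minors $[XT|Z]$ with $X \notin \{T, T\pr\}$. The structural equation of $T$ gives
\begin{equation}\label{eq:linear}
[XT|Z] = \sum_{A \ra T, \, A \notin Z} \lambda_{AT} [XA|Z] + \sum_{A \bi T} \omega_{AT} [XA\pr|Z].
\end{equation}
This is a linear form in the parameters of the edges at $T$. The {\em leading prime} is the only prime factor that involves these parameters.
\end{itemize}
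A {\em move} goes, in either direction, between
\begin{itemize}
\item[(a)] $[XY|Z]$ and $[Z]$,
\item[(b)] $[XY|Z]$ and $[UY|Z]$,
\item[(c)] $[XY|Z]$ and $[XY|ZW]$, or
\item[(d)] $[XY|ZW]$ and $[WY|Z]$, provided that $X \ci Y | Z$.
\end{itemize}
For type I we require $T \in Z$, and for type II we require $Y=T$. The next lemma is in the spirit of the fact that a separator can be reduced one node at a time \citep{Tianetal1998}.

\begin{lemma}\label{lem:connected}
Two minors of the same type with the same leading prime $\beta$ are joined by $O(n)$ moves through minors of that type with leading prime $\beta$.
\end{lemma}

\begin{proof}
It suffices to keep the minors non-zero and divisible by $\beta$. Indeed, for type I, $T\co$ is a state of the block of $\beta$ and not a gate, and no step below removes such a node from the conditioning set. For type II, the block of $\beta$ is the last link, and no step below changes its last gate $T\dn$.

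We use the following shortcut. Suppose that $[XY|ZW]$ and $[WY|Z]$ are both non-zero and divisible by $\beta$. If $X \ci Y | Z$, then move (d) joins them. Otherwise, Equation \ref{eq:id1} shows that $\beta$ divides $[XY|Z]$ or $[ZW] = [WW|Z]$, and two moves join them through that minor.

By Lemma \ref{lem:blocks}, two moves (b) turn each given minor, unless it is principal, into $\mn{c,c'|Z}$ if $\beta$ comes from a link from $c$ to $c'$, and into $\mn{c,c|Z}$ if $\beta$ comes from a component with cut $c$. If the link is principal, then we have reached a principal minor, and we regard $\beta$ as coming from one of its components. We now follow the cases of Lemma \ref{lem:same}.

\smallskip

{\em Cases 1 and 2.} Suppose in case 1 that the first gate is $A\up$ with $A \in Z' \setminus Z$. Then, $A\dn$ is not in the link in $D_Z$. So the walks that define this link are exactly those that define the link from $A\co$ to the same last gate in $D_{ZA}$. The shortcut takes us from $[AY|Z]$ to $[A\pr Y|ZA]$. We treat the other exceptions in case 1 likewise. Hence, we may assume that $Z \cap K = Z' \cap K$.

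In case 1, let $c$ and $c'$ be the gates and let $F=\{c,c'\}$. In case 2, let $c=c'=A\up$ and $F=\{A\up,A\dn\}$. Call a walk {\em clean} if its interior avoids $F$. Call a set of nodes {\em good} if it agrees with $Z$ on $K$ and, in its state graph, every clean walk from $c$ to $c'$ stays among the states of $K$. The sets $Z$ and $Z'$ are good. All the good sets have the same clean walks from $c$ to $c'$ and, thus, the same block. So the minor is non-zero and divisible by $\beta$ for every good conditioning set.

Suppose that $Z \neq Z'$, and let $W$ be the last node at which they differ, say $W \in Z' \setminus Z$. We claim that $ZW$ or $Z' \setminus \{W\}$ is good. Repeated use of the claim joins the two minors by at most $n$ moves (c).

Assume to the contrary that neither set is good. Since $Z$ is good and $ZW$ is not, some clean walk from $c$ to $c'$ in $D_{ZW}$ visits $W\co$. Its parts before the first visit and after the last one give clean walks in $D_Z$ from $c$ to $W\dn$ and from $W\up$ to $c'$. Let $\rho$ be the former. Since $Z$ is good,
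\begin{equation}\label{eq:star}
D_Z \text{ has no clean walk from } c \text{ to } W\up \text{, and none from } W\dn \text{ to } c'.
\end{equation}
Similarly, some clean walk from $c$ to $c'$ in $D_{Z' \setminus \{W\}}$ visits $W\up$ or $W\dn$. If it visits $W\up$, then it gets there through up states from $c$ or from an interior collider. If it visits $W\dn$, then it goes on through down states to $c'$ or to an interior collider. Either stretch involves only $W$ and its descendants, on which $Z$ and $Z' \setminus \{W\}$ agree. So the stretch is also in $D_Z$ and, by (\ref{eq:star}), its other extreme is an interior collider. Hence, $D_Z$ has a path $\pi$ from $W\dn$ through down states to a collider, such that $\pi$ or its mirror $\pi^*$ avoids $F$.

If both avoid $F$, then $\rho$ followed by $\pi$ and $\pi^*$ contradicts (\ref{eq:star}). This settles case 2, where $F$ equals its mirror. In case 1, we may assume that $\pi^*$ avoids $F$ and $\pi$ does not, by mirroring the link if necessary. If $c'$ is not on $\pi$, then $c$ is, and the part of $\pi$ from $c$ on, followed by $\pi^*$, contradicts (\ref{eq:star}). So $c'$ is on $\pi$ and, by (\ref{eq:star}), $c$ precedes it there. Thus, $F$ consists of down states, and $c=B\dn$ for a proper descendant $B$ of $W$. By acyclicity, $\rho$ contains a collider. Follow $\rho$ to its first collider, return along the mirror of this part to $B\up$, and follow $\pi^*$ from there to $W\up$. This walk is clean, which contradicts (\ref{eq:star}). The claim follows.

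\smallskip

{\em Case 3.} The component $C$ consists of all the states of $K$. An {\em excursion} is a walk from $C$ to $C$ whose interior is non-empty and outside $C$. The mirror of an excursion is an excursion. Note that $C$ is a block of $[Z]$ if and only if there are no excursions, and it is a block of $\mn{c,c|Z}$ if and only if $c \notin C$ lies on all of them.

Suppose that two different states $c, c' \notin C$ lie on all the excursions, and that some excursion reaches $c$ before visiting $c'$. Then, $c$ reaches $c'$, but it cannot reach $C$ without passing through $c'$. So $C$ is disjoint from the gates and links of $\mn{c,c'|Z}$. Since $C$ is a strong component of $D_Z - c'$, we conclude that
\begin{equation}\label{eq:twocuts}
C \text{ is a block of } \mn{c,c|Z}, \ \mn{c,c'|Z} \text{ and } \mn{c',c'|Z}.
\end{equation}

Let $Z_0$ consist of $Z \cap K$ and the parents of $K$ outside $K$. We move each of the two minors to one with conditioning set $Z_0$. Suppose first that some such parent $B$ is not in $Z$. Then, there is an excursion with interior $B\up \ra B\dn$. So the cut is one of these two states and, by mirroring, both lie on all the excursions. By (\ref{eq:twocuts}), one move leads to $[BB|Z]=[ZB]$. Now there are no excursions and, thus, no parent is missing. Hence, we may assume that $Z_0 \subseteq Z$.

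An {\em exit} is a node outside $K$ that is a spouse of a node in $K$ or a child of a node in $K \setminus Z$. An {\em exit path} is a directed path in the diagram, possibly of length zero, that leads from an exit to $Z$ and avoids $K$. Since $Z_0 \subseteq Z$, every excursion begins by following an exit path to its first node in $Z$. Conversely, following an exit path to its first node in $Z$ and returning along the mirror gives an excursion. So there are no excursions if and only if there are no exit paths. Moreover, a given state of a node $A \notin K$ lies on all the excursions if and only if $A$ lies on all the exit paths. Both conditions persist when a node of $Z \setminus Z_0$ is removed from $Z$. We can thus remove these nodes one by one. For a principal minor, removing $W$ is move (a), since $[Z] = [WW|Z \setminus \{W\}]$. Otherwise it is move (c), unless $W$ is the node of the cut. In that case, the shortcut leads from $[W\pr W\pr|Z]$ to $[WW\pr|Z \setminus \{W\}]$.

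Both minors now have conditioning set $Z_0$. If there are no excursions, then each is $[Z_0]$ or one move (a) away from it. Otherwise, they are equal or (\ref{eq:twocuts}) joins them by two moves (b).
\end{proof}

\begin{lemma}\label{lem:derive}
Let $m_1$ and $m_2$ be minors of the same type with the same leading prime $\beta$. Let $\theta$ be $\omega_{TT}$ for type I, and any parameter of an edge at $T$ that occurs in $\beta$ for type II. Let $\dot m_i$ be the minor that is the coefficient of $\theta$ in $m_i$. Then, $m_1/\dot m_1 = m_2/\dot m_2$ follows from Rule 0 and $O(n)$ instances of Rules 1--5.
\end{lemma}

\begin{proof}
The formula is valid, because both sides equal $\beta / (\partial \beta / \partial \theta)$. By Lemma \ref{lem:connected}, it suffices to derive it with a bounded number of instances when $m_1$ and $m_2$ are one move apart.

For type I and moves (a), (b) and (c), the formula has the form of the conclusion of Rule 1, 4 and 5, respectively, with $T$ in the role of $W$. For type II, let $P$ be the node or probe that accompanies $\theta$ in Equation \ref{eq:linear}. Move (a) does not occur, and for moves (b) and (c) the formula reads
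\[
\sigma_{XT \cdot Z} \, \sigma_{UP \cdot Z} = \sigma_{XP \cdot Z} \, \sigma_{UT \cdot Z}
\quad \text{and} \quad
\frac{\sigma_{TX \cdot ZW}}{\sigma_{TX \cdot Z}} = \frac{\sigma_{PX \cdot ZW}}{\sigma_{PX \cdot Z}}.
\]
These have the form of the conclusions of Rules 3 and 4. Lemma \ref{lem:sound} applies in all five cases.

For move (d), Rule 2 gives $[XY|ZW][Z] = -[XW|Z][WY|Z]$. The coefficient of $\theta$ in the zero minor $[XY|Z]$ is zero as well. So Rule 2 also applies with $P$ in place of $Y$ for type II, and with $Z \setminus \{T\}$ in place of $Z$ for type I. Divide the two instances. For type II, this gives the desired formula. For type I, it reduces the desired formula to $\sigma_{XW \cdot Z} = \sigma_{XW \cdot Z \setminus \{T\}}$. The latter is therefore valid, and Lemma \ref{lem:sound} applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:complete}]
The rules are valid by Lemma \ref{lem:sound}. For the converse, we use induction on $n$. If $n=0$, then the only valid formula is trivial. Otherwise, write the formula as $\prod_i m_i^{a_i} = \pm 1$ with non-zero minors $m_i$, and choose a node $T$ without children.

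First, write $[TT|Z]$ as $[ZT]$. Use Rule 2 to {\em split} every minor $[XY|ZT]$ with $[XY|Z]=0$, that is, to replace it with $-[XT|Z][TY|Z]/[Z]$. If $T \notin Z$, then $T\pr \ci Y | Z$ for all $Y \neq T$. So $T\pr$ now occurs only in minors $[T\pr T|Z]$, and Rules 0 and 1 turn these into $[Z]$. Every minor is now of type I, of type II, or a minor of the diagram without $T$.

Only the minors of type I involve $\omega_{TT}$, and each contains its leading prime once. By unique factorization, the exponents of those with a given leading prime add up to zero. So Lemma \ref{lem:derive} allows us to replace every minor $m$ of type I with $\dot m$, which is a minor of the diagram without $T$. After this, only the minors of type II involve the parameters of the edges at $T$. The same argument, with one choice of $\theta$ for each leading prime, replaces them too with minors of the diagram without $T$.

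We are left with a valid formula of the diagram without $T$. It follows from the rules for that diagram by the induction hypothesis. Deleting $T$ changes none of the remaining terms, so these instances are also instances for the original diagram by Lemma \ref{lem:vanish}.

It remains to count. Let the size of $\mn{s,t|Z}$ be the number of states on the paths from $s$ to $t$, and let principal minors have size zero. Initially, there are at most $2k$ minors, of total size at most $2kn$. Passing from $m$ to $\dot m$ drops the state of $T$ and adds no state. In a split, the paths of $[XT|Z]$ are disjoint from those of $[TY|Z]$ because $X \ci Y | Z$, and they concatenate to paths of $[XY|ZT]$ through $T\co$. So every split has lowered the total size by the time $T$ is removed. Hence, there are at most $2kn$ splits in all, and there are always $O(kn)$ minors. Each of the $n$ rounds uses $O(n)$ instances per minor.
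\end{proof}

\begin{proof}[Proof of Theorem \ref{the:local}]
Let $p=k+1 \geq 4$. Take the nodes $A_1, \ldots, A_p$ with all the edges $A_i \ra A_j$ for $i<j$, except $A_1 \ra A_2$ and $A_{p-1} \ra A_p$. The only separations between two nodes in this diagram are $A_1 \ci A_2 | \emptyset$ and $A_{p-1} \ci A_p | S_0$, where $S_0 = \{A_1, \ldots, A_{p-2}\}$. This is because all the other nodes are common children of the first pair, and all the other nodes are common parents of the second pair. Add the nodes $H$, $U$ and $W$, with the edges $H \ra U \ra W$, $H \ra W$, and $A_i \ra U$ for all $i$.

The variable $W' = W - \lambda_{UW} U$ is uncorrelated with every $A_i$, and its variance is $\beta = \omega_{WW} + \lambda_{HW}^2 \omega_{HH}$. Let $X \ci Y | S$ be either of the two separations. Replacing $W$ with $W'$ in the determinant and expanding gives
\[
[XY|SUW] = \beta [XY|SU] - \sigma_{UW'}^2 [XY|S] = \beta [XY|SU].
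\]
Hence, both sides of the formula
\begin{equation}\label{eq:nonlocal}
\frac{\sigma_{A_1 A_2 \cdot UW} \, \sigma^2_{W \cdot U}}{\sigma_{A_1 A_2 \cdot U}} = \frac{\sigma_{A_{p-1} A_p \cdot S_0 UW} \, \sigma^2_{W \cdot S_0 U}}{\sigma_{A_{p-1} A_p \cdot S_0 U}}
\end{equation}
equal $\beta$, and the formula is valid.

We now find all the non-zero minors without probes that $\beta$ divides. Up to sign, $\beta$ is the determinant of the symmetric component $C = \{W\co, H\up, H\dn\}$ of $\mn{U\co,U\co|UW}$. By Lemma \ref{lem:same}, every block that gives $\beta$ is $C$, with $W \in Z$ and $H \notin Z$, or it is a principal link. If $U \notin Z$, then $C$ has the excursions $H\dn \ra U\dn \ra W\co$ and $W\co \ra U\up \ra H\up$, whose interiors are disjoint. If $U \in Z$, then it has the excursion $H\dn \ra U\co \ra H\up$. So $\beta$ divides no principal minor, which also excludes principal links. Moreover, if $\beta$ divides $[XY|Z] \neq 0$ for some nodes $X$ and $Y$, then $U \in Z$ and $U\co$ is a gate. No state of $H$ is a gate, so $X$ and $Y$ are among the $A_i$. They are separated by $Z \setminus \{U,W\}$ in the diagram on the $A_i$, because every $Z$-route between them passes through $U\co$.

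Consequently, $\sigma_{A_1 A_2 \cdot UW}$ and $\sigma_{A_{p-1} A_p \cdot S_0 UW}$ are the only terms without probes whose factorization contains $\beta$. A $k$-local formula cannot contain both, since its set $K$ would include all the $p$ nodes $A_i$. If a valid formula contains just one of them, then that term has net exponent zero by unique factorization. So both terms have net exponent zero in every formula that follows from the valid $k$-local formulas. This is not the case in Equation \ref{eq:nonlocal}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:variances}]
Apply the proof of Theorem \ref{the:complete} to the formula. All its minors are principal, and they remain so in every round. The components of a principal minor are symmetric and have no excursions. So Lemma \ref{lem:connected} uses only moves (a), between minors $[WW|ZT]$ and $[ZT]$. For such a move, the formula in Lemma \ref{lem:derive} is $\sigma^2_{W \cdot ZT} = \sigma^2_{W \cdot Z}$, and its validity means that $W \ci T | Z$. The converse holds by Lemma \ref{lem:sound}.
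\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:entropy}]
The forms listed clearly vanish. Conversely, recall that $2h(S) = \log [S] + |S| \log (2 \pi e)$. So if the given form vanishes, then $\sum_S c_S \log [S]$ is constant. Logarithms of different primes are linearly independent modulo constants, because their differentials have different poles. Thus, $\sum_S c_S \nu_\beta(S) = 0$ for every prime $\beta$, where $\nu_\beta(S)$ is the multiplicity of $\beta$ in $[S]$. This linear system has integer coefficients, so its solutions are real combinations of integer ones. For an integer solution, $\prod_S [S]^{c_S}$ is constant, and the constant is 1 because $\Sigma=I$ belongs to the model. By Theorem \ref{the:variances}, this formula is a product of integer powers of formulas $[ZX][ZW] = [ZXW][Z]$ with $X \ci W | Z$. Comparing the exponents of each $[S]$ gives the result.
\end{proof}

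\end{document}
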